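# ON THE EXACT COMPLEXITY OF AN ACTIVE-SET METHOD WITH CUBIC REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active-set method of Birgin and Martínez finds an ε-approximate stationary point of a function of $n$ variables with Lipschitz-continuous Hessian, subject to $q$ linear inequalities, in $O(q\,r^{-3/2}\varepsilon^{-3/2})$ iterations. Here $r$ is the parameter of the test for leaving faces. We show that its exact worst-case order is $(\min\{n,q\}+r^{-3/2})\,\varepsilon^{-3/2}$, provided that $\min\{n,q\}\ge5$, $r$ is bounded away from one, and the Lipschitz constant is large enough relative to the descent parameter. The factor $\min\{n,q\}$ already appears with bound constraints. It is paid by a class of deterministic monotone methods that use the same test, leave faces by sufficiently accurate regularized Newton steps, and may search the projection of the whole reduced Krylov space within faces. We also show that, when projected trial points are accepted with simple decrease, the method of Birgin and Martínez may have a nonstationary limit point. This requires three variables, and a small modification prevents it. Finally, higher-order models do not improve the exponent $3/2$ if they are minimized globally within faces and their steps are only projected or truncated.

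**Key words.** Bound-constrained minimization, active-set strategies, cubic regularization, complexity, lower bounds.

**AMS subject classifications.** 90C30, 65K05, 90C60, 68Q25.

## 1. Introduction.

We consider the problem

$$\text{Minimize } f(x)\ \text{ subject to } x\in D, \tag{1}$$

where $D\subseteq\mathbb R^n$ is defined by $q$ linear inequalities, the Hessian of $f$ is $L$-Lipschitz, and $f(x^0)-\inf_D f\le\Delta$. Birgin and Martínez [4] analyzed two methods for (1). One solves a constrained regularized subproblem at every iteration and needs $O(\varepsilon^{-3/2})$ iterations. The other is an active-set method. It solves unconstrained subproblems within the faces of $D$ and resorts to a constrained subproblem only when a test with parameter $r\in(0,1)$ fails. The active-set method was the better one in their experiments, but its bound has the additional factor $(q+2)r^{-3/2}$.

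We determine how much of this factor is real. The product can be replaced with the sum $\min\{n,q\}+r^{-3/2}$, and both terms are necessary when $r$ is bounded away from one and $L$ is large enough relative to the algorithmic parameters. Our main result is a lower bound of order $n\Delta L^{1/2}\varepsilon^{-3/2}$, under the same restrictions, for a class of deterministic active-set methods on boxes. This is $n$ times the optimal dimension-free complexity. Within a face, the class admits Newton, regularized Newton, conjugate-gradient, and minimal-residual directions, together with any monotone projected search, including an exact one.

Two further examples concern the other aspects of the theory. The first shows that the projected gradients need not tend to zero, contrary to [4, Theorem 4.1]. The second shows that globally minimized models of order $p\ge3$, used within faces without extrapolation, do not give the exponent $(p+1)/p$ that they give in constrained subproblems. Statements and numbering from [4] refer to the manuscript dated April 24, 2017.

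Earlier lower bounds address different questions. Cartis, Gould, and Toint [6, 7] proved that the exponents of regularization methods are sharp, and we borrow their technique of interpolating a prescribed run. Carmon, Duchi, Hinder, and Sidford [5] proved the lower bound $\Delta L^{1/2}\varepsilon^{-3/2}$ for arbitrary algorithms in high dimension. Sun and Bao [12] determined the deterministic query complexity on a cube of fixed dimension, and [13] gives a lower bound of order $\varepsilon^{-2}$ on the number of projections onto a general feasible set. Exponential lower bounds for the classical active-set method [1, 9] concern the computation of an exact solution. Recent upper bounds for active-set Newton-MR methods [3] still contain the factor $n$.

It is well known that adding one constraint per iteration may cost $n$ iterations, which is a motivation for projected searches [10]. We know of no previous result showing that, in spite of such searches, this cost may be paid $\Omega(\varepsilon^{-3/2})$ times. Our proof uses Bertsekas's observation that projecting a Newton step may destroy descent [2] and the resisting-oracle argument of Nemirovski and Yudin [11].

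Section 2 recalls the method, improves its upper bound, and settles the dependence on $r$. Section 3 contains the main lower bound. Limit points are studied in Section 4 and high-order models in Section 5. Conclusions are given in Section 6.

**Notation.** We write $g$ and $H$ for the gradient and Hessian of $f$, and $T_p(x,s)$ for its Taylor polynomial of order $p$ at $x$ without the constant term. Norms are Euclidean. The projection onto $D$ is $P_D$, the normal cone is $N_D(x)$, and $[t]_+=\max\{t,0\}$. We set $g_P(x)=P_D(x-g(x))-x$. The first index $k$ with $\|g_P(x^k)\|\le\varepsilon$ is denoted by $k_\varepsilon$, with $k_\varepsilon=\infty$ if there is none.

## 2. The active-set method.

Let $F$ be the relatively open face of $D$ that contains $x$, and let $\Pi$ be the orthogonal projector onto the subspace parallel to $F$. Define

$$g_F(x)=\Pi g(x),\qquad H_F(x)=\Pi H(x)\Pi,\qquad \bar g_F(x)=P_{\bar F}(x-g_F(x))-x.$$

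The method uses the test

$$\|\bar g_F(x^k)\|\ge r\|g_P(x^k)\| \tag{2}$$

and, for a given $\alpha>0$, the descent condition

$$f(x^k+s)\le f(x^k)-\alpha\|s\|^3. \tag{3}$$

ALGORITHM AS (summary of [4, Algorithm 4.1]). *At $x^k$, perform Step 1 if (2) holds and Step 2 otherwise.*

**Step 1 (inner iteration).** *The first trial step is a minimizer of $T_2(x^k,\cdot)$ on the subspace parallel to $F$, if one exists. The other trial steps are global minimizers of $T_2(x^k,s)+\rho\|s\|^3$ on that subspace, with geometrically increasing $\rho$. The first trial point that lies in $F$ and satisfies (3) is accepted, with two exceptions.*

*(a) If one of the first $J\ge0$ trial points is not in $F$, its projection $w$ onto $\bar F$ is accepted whenever $f(w)<f(x^k)$.*

*(b) If the successful $\rho$ exceeds a threshold and the preceding trial point is not in $F$, a point $w=x^k-(H_F+\sigma I)^{-1}g_F\in\bar F\setminus F$ with an intermediate shift $\sigma$ is computed. It is accepted instead whenever $f(w)<f(x^k)$.*

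**Step 2 (leaving-face iteration).** *Starting with $\rho=0$, approximately minimize $T_2(x^k,s)+\rho\|s\|^3$ subject to $x^k+s\in D$, increasing $\rho$ until (3) holds. The model value must be nonpositive, and the projected gradient of the model at the accepted step must have norm at most $\theta\|s\|^2$.*

Exception (a) is the "magical step" of [4], with the choice of $w$ proposed there. We call an inner iteration *interior* if $x^{k+1}\in F$, and a *boundary iteration* otherwise. We need the following known estimates.

LEMMA 2.1 ([4, Lemmas 2.2 and 3.3 and inequality (13)]). *There is a constant $\kappa$, depending only on $L$ and the algorithmic parameters other than $r$, with the following property. The step $s^k=x^{k+1}-x^k$ of an interior iteration satisfies (3) and $\|g_F(x^{k+1})\|\le\kappa\|s^k\|^2$. The step of a leaving-face iteration satisfies (3) and $\|g_P(x^{k+1})\|\le\kappa\|s^k\|^2$.*

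THEOREM 2.1. *Let $m\le\min\{n,q\}$ be the rank of the constraint matrix. Every run of Algorithm AS satisfies*

$$k_\varepsilon\le\max\{m+2,\,r^{-3/2}\}\,\frac{\Delta}{\alpha}\left(\frac{\kappa}{\varepsilon}\right)^{3/2}+m+2.$$

*Proof.* Let $K<k_\varepsilon$ and consider the iterations that produce $x^1,\dots,x^K$. Let $N_0$ be the number of leaving-face iterations among them. Let $N_1$ be the number of interior iterations whose new iterate satisfies (2). By Lemma 2.1 and $\|\bar g_F\|\le\|g_F\|$, these iterations decrease $f$ by at least $\alpha(\varepsilon/\kappa)^{3/2}$ and $\alpha(r\varepsilon/\kappa)^{3/2}$, respectively. Hence

$$N_0+r^{3/2}N_1\le(\Delta/\alpha)(\kappa/\varepsilon)^{3/2}.$$

Every other interior iteration is the last one or is followed by a leaving-face iteration, so there are at most $N_0+1$ of them.

The dimension of a nonempty face lies between $n-m$ and $n$. Boundary iterations reduce it, and only leaving-face iterations can increase it. Thus there are at most $m(N_0+1)$ boundary iterations. Altogether $K\le(m+2)N_0+N_1+m+1$, and the result follows. ∎

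The next two constructions use the following devices. Fix $C^\infty$ functions $\psi,\chi:\mathbb R\to[0,1]$ such that $\psi=1$ on $[-\frac14,\frac14]$, the support of $\psi$ lies in $(-\frac12,\frac12)$, $\chi=0$ on $(-\infty,\frac14]$, and $\chi=1$ on $[\frac34,\infty)$. The staircase

$$\chi_N(y)=\sum_{i=0}^{N-1}\chi(y-i)$$

takes values in $[0,N]$ and equals $i$ when $|y-i|\le\frac14$ and $0\le i\le N$. Its derivatives are bounded independently of $N$.

The set $D$ will be defined by nonnegativity constraints on some variables. In this case,

$$\|g_P(x)\|^2=\|\bar g_F(x)\|^2+\sum_{j\text{ active}}[-g_j(x)]_+^2, \tag{4}$$

and the component of $\bar g_F(x)$ associated with an unconstrained variable is $-g_j(x)$. The objective will have the form

$$f(x)=\Lambda\delta^3\,\Phi(x/\delta). \tag{5}$$

This scaling multiplies gradients by $\Lambda\delta^2$ and the Lipschitz constant of the Hessian by $\Lambda$. Condition (3) for $f$ becomes (3) for $\Phi$ with parameter $\alpha/\Lambda$. We describe points in the scaled coordinates $x/\delta$.

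PROPOSITION 2.1. *There are absolute constants $c,C>0$ such that, for all $r\in(0,1)$, $L\ge C\alpha$, and $\Delta,\varepsilon>0$, some problem (1) with two variables and one bound constraint forces Algorithm AS to have*

$$k_\varepsilon\ge\lfloor c\,\Delta L^{1/2}(r\varepsilon)^{-3/2}\rfloor.$$

*Proof.* Let $D=\{(y,u):u\ge0\}$, $\mu=\frac12\sqrt{r^{-2}-1}$, $x^0=0$, and

$$\Phi(y,u)=-\chi_N(y)+\frac12\sum_{i=0}^{N-1}\psi(y-i)(y-i-1)^2+\frac12(\mu u-1)^2.$$

The third derivative of $\Phi$ is bounded by an absolute constant $C$. In (5), take $\Lambda=L/C\ge\alpha$ and $\Lambda\delta^2=4r\varepsilon$. Let $N=\lfloor\Delta/(2\Lambda\delta^3)\rfloor$. We may assume $N\ge1$. Since $\Phi(0)=1$ and $\Phi\ge-N$, the initial gap of $f$ is at most $\Delta$.

For $0\le i<N$, we have $\nabla\Phi(i,0)=(-1,-\mu)$, and $1/(2r)\le\sqrt{1+\mu^2}<1/r$. By (4), test (2) holds at $(i,0)$ and $\|g_P\|\ge2\varepsilon$. The Newton step within the face leads to $(i+1,0)$ and decreases $\Phi$ by at least one, so it is accepted. Therefore $k_\varepsilon\ge N$. ∎

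## 3. A lower bound proportional to the number of constraints.

We now consider any method that chooses between inner and leaving-face iterations by means of (2). For $x\in F$, define

$$\mathcal K(x)=\operatorname{span}\{H_F(x)^jg_F(x):j\ge0\},\qquad \mathcal C(x)=\{P_{\bar F}(x+d):d\in\mathcal K(x)\}.$$

ASSUMPTION A1. *If $H(x^k)$ is positive definite and (2) holds, then $x^{k+1}\in\mathcal C(x^k)$ and $f(x^{k+1})\le f(x^k)$.*

ASSUMPTION A2. *There is $\vartheta\ge0$ such that, if $H(x^k)$ is positive definite and (2) fails, the first trial step $s$ satisfies*

$$x^k+s\in D,\qquad T_2(x^k,s)\le0,\qquad \operatorname{dist}\big(-g(x^k)-H(x^k)s,\;N_D(x^k+s)\big)\le\vartheta\|s\|^2. \tag{6}$$

*This step is accepted if it satisfies (3).*

ASSUMPTION A3. *As long as the Hessians at the iterates are positive definite and the trial steps of Assumption A2 have been accepted, the choices in Assumptions A1 and A2 are deterministic. They depend on $f$ only through its values and derivatives on $\mathcal C(x^0)\cup\dots\cup\mathcal C(x^k)$.*

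Assumption A1 permits global minimization of $f$ over $\mathcal C(x^k)$, which we count as one iteration. Moreover, $\mathcal K(x)$ contains every direction computed from $g_F$ and $H_F$ by a rule that is independent of the orthonormal basis chosen for the face. Indeed, the reflection that is the identity on $\mathcal K(x)$ and minus the identity on its orthogonal complement preserves $g_F$ and $H_F$, so it must preserve the direction.

Assumption A2 holds with $\vartheta=\theta+3\bar\rho$ if the first trial uses a regularization parameter $\rho\le\bar\rho$, has nonpositive model value, and leaves a normal-cone residual of at most $\theta\|s\|^2$. This is somewhat stricter than the projected-gradient tolerance of [4]. Algorithm AS with exactly solved leaving-face subproblems satisfies Assumptions A1 and A2 with $\vartheta=0$, for every $J$.

The example consists of many stages. In each stage, $\nu$ pairs of variables slide along narrow valleys towards their bounds. A projected step that activates two bounds pushes one pair out of its valley and increases $f$. When (2) finally fails, the leaving-face step releases the pairs and the process starts again.

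Fix $\bar r\in(0,1)$ and an integer $\nu\ge1$. Choose $\eta\in(0,1]$, depending only on $\bar r$, such that $\bar r^2(1+2\eta^2)\le1$. Set

$$W=400/\eta^2,\qquad\Gamma=1000\,\nu^3/\eta^2,\qquad\beta=53+(22W)^3.$$

The variables are $x=(y,u,v,a,b)\in\mathbb R^3\times\mathbb R^\nu\times\mathbb R^\nu$, and

$$D=\{x:u\ge0,\ v\ge0,\ b\ge0\}.$$

Let $e_y$ be the coordinate vector of $y$. Let $e^i$ be the coordinate vector of $u$ when $i$ is even and of $v$ when $i$ is odd. For $t\in\mathbb R^\nu$, write $\ell(t)=(0,0,0,\eta t,t)$. With $\mathbf 1=(1,\dots,1)$, define

$$\omega_i(x)=\frac{(e^i)^Tx}{W},\qquad S(x)=\frac\Gamma2\|a-\eta b\|^2,\qquad z^i=i\,e_y+We^{i+1}+\ell(\nu^{-1/2}\mathbf 1).$$

We say that $\bar x\in D$ is an *entry point of stage $i$* if

$$\omega_i(\bar x)=0,\qquad\|\bar x-z^i\|\le\tfrac18,\qquad\|\nabla S(\bar x)\|\le1. \tag{7}$$

In particular, $z^i$ is an entry point.

Given an entry point $\bar x$, let $h$ be its $b$-part, and put

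$$\gamma_j=(2+j/\nu)h_j\quad(1\le j\le\nu),\qquad E=\{j:h_j\ge\tfrac12\nu^{-1/2}\}.$$

By (7), $\|h-\nu^{-1/2}\mathbf 1\|\le\frac18$. Therefore

$$|E|\ge\tfrac{15}{16}\nu,\qquad\|\ell(\gamma)\|\le\sqrt2\cdot3\cdot\tfrac98<5. \tag{8}$$

Define $\hat x=\bar x+\nabla S(\bar x)+e^{i+1}/W-\ell(\gamma)$ and

$$\varphi(x)=\tfrac12\big\|x-\hat x-\omega_i(x)(z^{i+1}-\hat x)\big\|^2+25\,(\omega_i(x)-1)^2+\omega_{i+1}(x),\qquad Q=\varphi+S. \tag{9}$$

LEMMA 3.1. *The following properties hold.*

*(a) $W^{-2}I\preceq\nabla^2\varphi\preceq10I$.*

*(b) $Q(z^{i+1})=0$ and $\nabla Q(z^{i+1})=\nabla\varphi(z^{i+1})=e^{i+1}/W$.*

*(c) $\varphi\ge0$ on $D$, $\varphi\ge-\frac12$ everywhere, and $Q(\bar x)\le53$.*

*(d) If $\omega_i(d)=0$, then*

$$Q(\bar x+d)-Q(\bar x)=\ell(\gamma)^Td+\tfrac12\|d\|^2+S(d). \tag{10}$$

*Proof.* By (7) and (8), both $\|\bar x-\hat x\|$ and $\|z^i-\hat x\|$ are smaller than $7$. Thus $\|z^{i+1}-\hat x\|\le\sqrt{1+2W^2}+7\le2W$.

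Let $Ad=d-\omega_i(d)(z^{i+1}-\hat x)$. Then $\|A\|\le3$ and

$$d^T\nabla^2\varphi\,d=\|Ad\|^2+50\,\omega_i(d)^2\le10\|d\|^2.$$

Also $\|d\|\le\|Ad\|+2W|\omega_i(d)|$. The Cauchy–Schwarz inequality gives

$$\|d\|^2\le(1+4W^2/50)\,d^T\nabla^2\varphi\,d\le W^2\,d^T\nabla^2\varphi\,d,$$

which proves (a).

At $z^{i+1}$, the two squares in (9), $S$, and $\omega_{i+1}$ all vanish. This proves (b).

The first assertion of (c) is clear from (9), and the second follows from (a) and (b). By (7), $S(\bar x)\le1/(2\Gamma)$ and $\omega_{i+1}(\bar x)\le2$. Hence $Q(\bar x)\le\frac{49}2+25+2+1\le53$.

Finally, if $\omega_i(d)=0$, then

$$\varphi(\bar x+d)-\varphi(\bar x)=(\ell(\gamma)-\nabla S(\bar x))^Td+\tfrac12\|d\|^2.$$

Adding $S(\bar x+d)-S(\bar x)=\nabla S(\bar x)^Td+S(d)$ gives (10). ∎

Let $U(x)=\{j:b_j>0\}$. Denote by $R$ the set of points $x=\bar x+d\in D$ such that $Q(x)\le Q(\bar x)$, $d=(0,0,0,d^a,d^b)$, and, for some $\lambda\in\mathbb R$,

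$$(d^a_j,d^b_j)=-\lambda\gamma_j(\eta,1)\quad\text{for all }j\in U(x). \tag{11}$$

Clearly $\bar x\in R$. By (8) and (10), whenever $\omega_i(d)=0$ and $Q(\bar x+d)\le Q(\bar x)$,

$$\tfrac12\|d+\ell(\gamma)\|^2+S(d)\le\tfrac{25}2. \tag{12}$$

Fix a nondecreasing $C^\infty$ function $G$ such that $G(t)=t$ for $t\le60$ and $G$ is constant for $t\ge61$. In the next three lemmas, $f$ is given by (5), where

$$\Phi(x)=S(x)+G(\varphi(x))-\beta i\qquad\text{whenever }|y-i|\le\tfrac14. \tag{13}$$

In particular, $\Phi=Q-\beta i$ in a neighborhood of $R$, and its Hessian is positive definite there.

LEMMA 3.2. *At every $x\in R$, we have $\|g_P\|\ge6\Lambda\delta^2/W$. If, in addition, $r\le\bar r$ and $|U(x)\cap E|\ge\nu/4$, then (2) holds.*

*Proof.* Since $\omega_i(x)=\omega_i(\hat x)=0$,

$$(e^i)^T\nabla Q(x)=-\frac{50+(x-\hat x)^T(z^{i+1}-\hat x)}{W}.$$

The components of $x-\hat x$ along $e_y$ and $e^i$ vanish. The components along $e^{i+1}$ contribute at most $2$, in absolute value, to the inner product. By (7) and (12), the $(a,b)$-part of $x-\hat x$ has norm at most $6$. The $(a,b)$-part of $z^{i+1}-\hat x$ equals that of $z^i-\hat x$ and has norm at most $7$. Therefore

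$$-94/W\le(e^i)^T\nabla Q(x)\le-6/W. \tag{14}$$

The bound associated with $e^i$ is active, so the first assertion follows from (4).

Put $t_j=\gamma_j+d^b_j$ and $\xi_j=d^a_j-\eta d^b_j$. Feasibility gives $d_j^b\ge-h_j$, so $t_j\ge h_j\ge0$. By (10),

$$\partial_{a_j}Q=\eta t_j+(1+\Gamma)\xi_j,\qquad\partial_{b_j}Q=t_j-\eta\Gamma\xi_j.$$

If $\partial_{b_j}Q<0$, then $\xi_j>0$. Consequently,

$$[-\partial_{b_j}Q]_+\le\eta\,|\partial_{a_j}Q|\quad\text{for every }j.$$

For $j\in U(x)\cap E$, we have $\xi_j=0$ and $\partial_{a_j}Q\ge\frac12\eta\nu^{-1/2}$. Thus $\|\nabla_aQ\|\ge\eta/4$, and (14) implies $|(e^i)^T\nabla Q|\le\eta\|\nabla_aQ\|$. The variables $a$ are unconstrained, so (4) gives

$$\|g_P\|^2\le\|\bar g_F\|^2+2\eta^2\|\nabla_af\|^2\le(1+2\eta^2)\|\bar g_F\|^2\le r^{-2}\|\bar g_F\|^2.\qquad∎$$

LEMMA 3.3. *Let $x\in R$ and $x'\in\mathcal C(x)$. Then $x'$ has the same coordinates $y,u,v$ as $\bar x$. If $\Phi(x')\le\Phi(x)$, then $x'\in R$ and*

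$$|U(x')\cap E|\ge|U(x)\cap E|-1.$$

*Proof.* Let $V$ be the space of vectors $(0,0,0,d^a,d^b)$ that satisfy (11) for some $\lambda$ and have $d^b_j=0$ for $j\notin U(x)$. The entries $d^a_j$ with $j\notin U(x)$ are arbitrary.

By (10), the reduced gradient of $Q$ at $x$ belongs to $V$. The reduced Hessian maps $V$ into itself: it leaves the pairs with $j\in U(x)$ unchanged and multiplies the remaining entries $d^a_j$ by $1+\Gamma$. Hence $\mathcal K(x)\subseteq V$, which proves the first assertion.

Write $x'=\bar x+d'$. Then $U(x')\subseteq U(x)$ and, for some $\lambda'\in\mathbb R$,

$$(d')^a_j=-\lambda'\eta\gamma_j,\qquad b'_j=[h_j-\lambda'\gamma_j]_+\qquad\text{for all }j\in U(x).$$

Suppose that $\Phi(x')\le\Phi(x)$. By (13), $S(x')+G(\varphi(x'))\le Q(\bar x)\le53$. It follows that $\varphi(x')\le53$ and $Q(x')\le Q(\bar x)$. Therefore $x'\in R$.

Assume that $b'_j=b'_l=0$ for two indices $j<l$ in $U(x)\cap E$. The first equality gives $\lambda'(2+j/\nu)\ge1$, and so $\lambda'\ge\frac13$. The second gives

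$$|(d')^a_l-\eta(d')^b_l|=\eta h_l\big(\lambda'(2+l/\nu)-1\big)\ge\frac{\eta h_l\lambda'}{\nu}\ge\frac{\eta}{6\nu^{3/2}}.$$

Thus $S(d')\ge1000/72>25/2$, contradicting (12). ∎

LEMMA 3.4. *Suppose that $\Lambda\ge484W^6\vartheta$. Let $x\in R$, and let $x^+$ be a trial point obtained from $x$ by a step satisfying (6) for $f$. Then $\|x^+-x\|\le22W$, and $x^+$ is an entry point of stage $i+1$. If $\vartheta=0$, then $x^+=z^{i+1}$.*

*Proof.* The second-order Taylor model of $\Phi$ at $x$ is $Q$, up to a constant. Thus (6) implies $Q(x^+)\le Q(x)\le53$. By Lemma 3.1(a,b),

$$Q(x')\ge\frac{\|x'-z^{i+1}\|^2}{2W^2}\quad\text{for all }x'\in D.$$

So $x$ and $x^+$ are both within $11W$ of $z^{i+1}$, and $\|x^+-x\|\le22W$.

The last condition in (6) provides $\zeta\in N_D(x^+)$ such that

$$\|\nabla Q(x^+)+\zeta\|\le(\vartheta/\Lambda)(22W)^2\le W^{-4}. \tag{15}$$

The operator $\nabla Q+N_D$ is strongly monotone with modulus $W^{-2}$, and its value at $z^{i+1}$ contains zero. Hence $\|x^+-z^{i+1}\|\le W^{-2}$, and $x^+=z^{i+1}$ if $\vartheta=0$. By Lemma 3.1(a,b),

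$$\|\nabla\varphi(x^+)-e^{i+1}/W\|\le10W^{-2}.$$

The $a$-part of $\zeta$ vanishes, so (15) gives $\|\nabla_aS(x^+)\|\le11W^{-2}$. Since $\nabla_bS=-\eta\nabla_aS$, we get $\|\nabla S(x^+)\|\le1$.

Finally, $(e^{i+1})^T\nabla Q(x^+)\ge W^{-1}-10W^{-2}>W^{-4}$. By (15), the component of $\zeta$ along $e^{i+1}$ is nonzero. The corresponding bound is therefore active, that is, $\omega_{i+1}(x^+)=0$. ∎

THEOREM 3.1. *For every $\bar r\in(0,1)$ there are constants $c,C>0$ with the following property. Consider a method that satisfies Assumptions A1–A3 with $r\le\bar r$. For every integer $\nu\ge1$ and all $L\ge C(\alpha+\vartheta)$ and $\Delta,\varepsilon>0$, there is a problem (1) with $2\nu+3$ variables, $\nu+2$ nonnegativity constraints, and $f\in C^\infty$, on which*

$$k_\varepsilon\ge\frac\nu2\left\lfloor c\,\Delta L^{1/2}\varepsilon^{-3/2}\right\rfloor.$$

*If $\vartheta=0$, Assumption A3 is unnecessary, and one problem serves for all methods that satisfy Assumptions A1 and A2.*

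*Proof.* We use (5) with

$$\Phi(x)=S(x)-\beta\chi_N(y)+\sum_{i=0}^{N-1}\psi(y-i)\,G(\varphi_i(x)), \tag{16}$$

where $\varphi_i$ is defined by (9) from an entry point $\bar x^i$ of stage $i$. The initial point is $\bar x^0=z^0$, and the other entry points will be chosen below.

We first verify the constants. By Lemma 3.1(a,c), $\|\nabla\varphi_i\|^2\le20(\varphi_i+\frac12)$, so $\nabla\varphi_i$ is bounded where $\varphi_i\le61$. Consequently, $G\circ\varphi_i$ and its first three derivatives are bounded in operator norm by an absolute constant. The terms of the sum in (16) have disjoint supports, and $S$ is quadratic. Therefore the third derivative of $\Phi$ is bounded by a constant $C_1$ that depends only on $\bar r$. Set

$$C=484W^6C_1,\qquad\Lambda=L/C_1,\qquad\Lambda\delta^2=W\varepsilon,\qquad N=\left\lfloor\frac{\Delta}{2\beta\Lambda\delta^3}\right\rfloor.$$

Then the Hessian of $f$ is $L$-Lipschitz and $\Lambda\ge\max\{\alpha,484W^6\vartheta\}$. Also, $N=\lfloor c\Delta L^{1/2}\varepsilon^{-3/2}\rfloor$ with $c=(2\beta C_1^{1/2}W^{3/2})^{-1}$. We may assume $N\ge1$. Since $\Phi(z^0)\le53$ and $\Phi\ge-\beta N$ on $D$, the initial gap of $f$ is at most $2\beta N\Lambda\delta^3\le\Delta$. These estimates hold for any entry points, and also if terms of the sum are omitted.

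Suppose that the method reaches $\bar x^i$, with $i<N$. Formula (13) holds for this stage. By Lemma 3.3, the iterates remain in its set $R$ until (2) fails. By Lemma 3.2, all of them satisfy $\|g_P\|\ge6\varepsilon$. Initially $|U\cap E|\ge15\nu/16$, each inner iteration reduces this number by at most one, and (2) holds while it is at least $\nu/4$. Thus at least $\nu/2$ inner iterations precede the failure of (2).

If (2) fails at $x\in R$, Lemma 3.4 shows that the trial point $x^+$ is an entry point of stage $i+1$. We choose $\bar x^{i+1}=x^+$. Then $\Phi(x)\ge-\beta i$ and $\Phi(x^+)\le53-\beta(i+1)$, including the case $i+1=N$. Hence

$$\Phi(x)-\Phi(x^+)\ge(22W)^3\ge(\alpha/\Lambda)\|x^+-x\|^3,$$

and the step is accepted.

This choice is not circular. By Lemma 3.3, all the sets $\mathcal C(x^k)$ that arise up to the computation of $x^+$ lie in $\{y\le i+\frac18\}$. The terms of the sum in (16) with index greater than $i$ vanish in a neighborhood of this half-space. By Assumption A3, we may determine $x^+$ by running the method with those terms omitted, and inserting them later does not change the run up to that computation. If (2) never fails in some stage, we omit the remaining terms and obtain $k_\varepsilon=\infty$. Otherwise all $N$ stages are completed and $k_\varepsilon\ge N\nu/2$.

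If $\vartheta=0$, Lemma 3.4 allows us to fix $\bar x^i=z^i$ for all $i$ in advance. ∎

COROLLARY 3.1. *Fix $\bar r<1$, the parameters of Algorithm AS other than $r$, and $L\ge C\alpha$, where $C$ is a sufficiently large constant depending on $\bar r$. Suppose that $\min\{n,q\}\ge5$, $r\le\bar r$, and $\Delta\varepsilon^{-3/2}$ is sufficiently large. The supremum of $k_\varepsilon$, over all runs on problems (1) with at most $n$ variables and at most $q$ constraints, is*

$$\Theta\Big(\big(\min\{n,q\}+r^{-3/2}\big)\,\Delta\,\varepsilon^{-3/2}\Big).$$

*The constants and the threshold do not depend on $n$, $q$, or $r$.*

*Proof.* The upper bound is Theorem 2.1. For the lower bound, take the larger of the bounds in Proposition 2.1 and Theorem 3.1. In the latter, use exactly solved leaving-face subproblems and $\nu=\lfloor(\min\{n,q\}-3)/2\rfloor\ge\min\{n,q\}/6$. ∎

On the problem constructed for $\vartheta=0$, exact leaving-face iterations alone visit $z^0,\dots,z^N$ and reach a global minimizer in $N$ iterations. Algorithm AS solves as many constrained subproblems and performs at least $N\nu/2$ inner iterations in addition.

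The Hessian of the example has norm $O(\nu^3\sqrt{L\varepsilon})$. The bounds of [4] do not involve this norm. For fixed $L$ and $\bar r$, it is in any case uniformly bounded when $\varepsilon\le\nu^{-6}$.

## 4. Limit points.

Theorem 2.1 bounds the index of the first approximate stationary point. Theorem 4.1 of [4] asserts more when the functional values are bounded below: it bounds the total number of iterates with $\|g_P\|\ge\varepsilon$ and concludes that $g_P(x^k)\to0$. Its proof controls one iterate in every $q+2$ consecutive ones, which suffices for the bound on $k_\varepsilon$. The stronger assertions fail.

THEOREM 4.1. *Let $J\ge1$, and let the other parameters be arbitrary. There is a function with Lipschitz-continuous Hessian such that Algorithm AS, applied on $D=[0,2]^3$ from a suitable point and with exactly solved leaving-face subproblems, generates an infinite sequence with $\|g_P(x^k)\|\ge1$ at every third iterate. These iterates converge to a nonstationary point.*

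*Proof.* For $i\ge3$, let $\delta_i=2^{-i}$ and

$$u^i=(0,0,\delta_i),\qquad v^i=(\delta_i,\delta_i,\delta_i),\qquad w^i=(1,0,\delta_i),\qquad\tilde w^i=(1,-1,\delta_i).$$

Let $w^*=(1,0,0)$, and define

$$\begin{aligned}
A_i(x)&=5\alpha\delta_i^3+\tfrac12\delta_i\big(\|x-v^i\|^2-\|u^i-v^i\|^2\big),\\
B_i(x)&=2\alpha\delta_i^3+\tfrac12\delta_i^2\big(\|x-\tilde w^i\|^2-\|v^i-\tilde w^i\|^2\big),\\
Z(x)&=\tfrac12(x_1+1)^2-2+\alpha x_3^3.
\end{aligned}$$

Take $\phi\in C^\infty(\mathbb R^3)$, supported in the open unit ball and equal to one on the ball of radius $\frac12$. Set

$$f(x)=\phi\big(2(x-w^*)\big)Z(x)+\sum_{i\ge3}\left[\phi\!\left(\frac{8(x-u^i)}{\delta_i}\right)A_i(x)+\phi\!\left(\frac{8(x-v^i)}{\delta_i}\right)B_i(x)\right].$$

The supports are pairwise disjoint. For $0\le j\le3$, the $j$th derivatives of the terms with index $i$ are $O(\delta_i^{3-j})$, uniformly in $i$. Thus the series converges in $C^2$, and its partial sums have uniformly Lipschitz Hessians. It follows that the Hessian of $f$ is Lipschitz. Near $u^i$, $v^i$, and $w^i$, the function $f$ coincides with $A_i$, $B_i$, and $Z$, respectively.

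Starting at $u^3$, the algorithm follows the pattern $u^i\to v^i\to w^i\to u^{i+1}$, as we now verify.

At $u^i$, the gradient is $-\delta_i^2(1,1,0)$. Therefore $\bar g_F=0\ne g_P$, and (2) fails. The leaving-face subproblem with $\rho=0$ leads to $v^i$. The decrease is $3\alpha\delta_i^3\ge\alpha\|v^i-u^i\|^3$, so $v^i$ is accepted.

The point $v^i$ is interior to $D$, so (2) holds. The Newton point is $\tilde w^i\notin D$, and its projection is $w^i$. Since $f(w^i)=\alpha\delta_i^3<f(v^i)$, Step 1(a) accepts $w^i$.

At $w^i$, the gradient is $(2,0,3\alpha\delta_i^2)$. Hence $\bar g_F=g_P$, and (2) holds. In the free variables $x_1,x_3$, the Hessian is $\operatorname{diag}(1,6\alpha\delta_i)$. The Newton point is $(-1,0,\delta_i/2)$, whose projection is $u^{i+1}$. Since $f(u^{i+1})=\frac58\alpha\delta_i^3<f(w^i)$, it is accepted.

Finally, $w^i\to w^*$, and the first component of $g_P$ equals $-1$ at every $w^i$ and at $w^*$. ∎

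Three variables are necessary, and the defect can be repaired.

PROPOSITION 4.1. *Every limit point of a sequence generated by Algorithm AS is stationary in each of the following cases: (a) $n\le2$; (b) the simple decrease tests in Steps 1(a) and 1(b) are replaced with (3) for $s=w-x^k$.*

*Proof.* Lemma 2.1 remains valid in case (b). Indeed, the proof of [4, Lemma 2.2] uses the rejection of $w$ only to deduce that $w-x^k$ violates (3).

Let $x^*$ be a limit point. By monotonicity, $f(x^k)\to f(x^*)$, so the steps that satisfy (3) tend to zero. After a leaving-face iteration, or an interior iteration whose new iterate satisfies (2), Lemma 2.1 gives $\|g_P(x^{k+1})\|\le(\kappa/r)\|s^k\|^2$. Every other interior iteration is followed by a leaving-face iteration. By continuity of $g_P$, we obtain the following fact.

(∗) If $x^k\to x^*$ along indices $k$ of nonboundary iterations, then $g_P(x^*)=0$.

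In case (b), all steps tend to zero, and any $m+1$ consecutive iterations include a nonboundary one. Thus (∗) applies.

In case (a), suppose that $x^*$ is not stationary and that $x^k\to x^*$ along a subsequence. By (∗), iteration $k$ is a boundary iteration for all large $k$ in the subsequence. So is iteration $k-1$, since otherwise $x^{k-1}\to x^*$ along nonboundary iterations. Since $n\le2$, two consecutive boundary iterations end at a vertex. There are finitely many vertices, and strict decrease allows each to be reached in this way only once. This is a contradiction. ∎

The modification in (b) preserves Assumptions A1 and A2. Hence it does not remove the factor in Theorem 3.1.

## 5. High-order models within faces.

Constrained subproblems of order $p$ give the bound $O(\varepsilon^{-(p+1)/p})$ [4, Theorem 3.1]. The analogous inner iteration would use global solutions of

$$\text{Minimize } T_p(x^k,s)+\rho\|s\|^{p+1},\qquad s\in\mathbb R^n. \tag{17}$$

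Step 1(b) relies on a continuous path of subproblem solutions that crosses the boundary. For $p\ge3$, the solutions may jump as $\rho$ varies; see [8] for the third-order case. We show that such a jump can cancel the gain in the exponent.

THEOREM 5.1. *Let $p\ge3$, $\Delta>0$, and $0<\varepsilon\le1$. There is a bound-constrained problem (1) with two variables, a cubic polynomial objective, and $L=6$, with the following property. Suppose that, whenever $x^k$ is interior to $D$, the point $x^{k+1}$ satisfies $f(x^{k+1})\le f(x^k)$ and is either $P_D(x^k+s)$ or the last feasible point of the segment $[x^k,x^k+s]$, where $s$ is a global solution of (17) for some $\rho\ge0$. Then*

$$k_\varepsilon\ge\tfrac18\Delta\varepsilon^{-3/2}-2.$$

*Proof.* Use (5) with $\Lambda=1$ and $\delta=\sqrt{8\varepsilon}$, and let $Y=4\Delta/\delta^3$. In scaled coordinates, take

$$\Phi(y,u)=-\tfrac14y+u^2-u^3,\qquad y\le Y,\quad u\le\tfrac12,$$

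and start at the origin. Since $u^2-u^3\ge0$ on the feasible set, the initial gap of $f$ is $\Delta$.

Consider an iterate $(y,0)$ with $y\le Y-2$. It is interior, and $\|g_P\|=\delta^2/4=2\varepsilon$ there. After scaling, (17) becomes the minimization of

$$-\tfrac14s_1+s_2^2-s_2^3+\rho'\|s\|^{p+1}.$$

With $\sigma=(p+1)\rho'\|s\|^{p-1}$, a global solution satisfies

$$\sigma s_1=\tfrac14,\qquad s_2(2-3s_2+\sigma)=0.$$

Suppose that $s_2\ne0$. Comparison with $(\|s\|,0)$ gives $s_2^2-s_2^3<0$. Hence $s_2>1$, $\sigma>1$, and $0<s_1<\frac14$. Both the projected point and the truncated point have $u=\frac12$, and they increase $\Phi$ by at least $\frac18-\frac1{16}$. Neither can be accepted.

Therefore $s_2=0$. Comparison with $(0,s_1)$ gives $s_1^2\le s_1+\frac14$, and so $s_1<\frac54$. By induction, every iterate with $k\le\frac45(Y-2)$ has the form considered above. Thus $k_\varepsilon>\frac45(Y-2)\ge\frac18\Delta\varepsilon^{-3/2}-2$. ∎

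Test (2) always holds at interior points, so the leaving-face procedure plays no role in this example. The theorem does not cover extrapolation or the use of nonglobal minimizers of (17).

## 6. Conclusions.

Under the restrictions of Corollary 3.1, the worst-case complexity of the active-set method of [4] is of order $(\min\{n,q\}+r^{-3/2})\varepsilon^{-3/2}$. In particular, $r$ may be reduced to $\min\{n,q\}^{-2/3}$ without changing this order. Requiring cubic descent at boundary points guarantees that all limit points are stationary, whereas simple decrease does not.

Within the class of Section 3, better Krylov solvers and better projected searches cannot remove the dependence on the number of constraints. Our lower bound does not apply to methods that use the distances to inactive bounds when forming a direction, as two-metric projection methods do [2]. Nor does it apply to methods that have additional reasons for invoking the constrained subproblem, as the cubic-regularization method of [3] does. Whether the factor $n$ is necessary for the latter is not settled here.
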